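# Partial Linearization Methods for Objectives with Unbounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson proved that, for a pseudoconvex and continuously differentiable objective on a compact convex set, every accumulation point of a partial linearization method with exact line searches is optimal. We extend this theorem to pseudoconvex objectives which, like the entropy, may have infinite slope on the boundary of the set. The objective is the sum of a continuously differentiable function and a closed convex function, and both terms are linearized. We make three assumptions. The convex term has at most one subgradient at each feasible point, and it is finite in the interior of the feasible set. The third assumption concerns long steps. It holds in the differentiable case, for continuous strictly convex objectives, for the Frank-Wolfe method on a polytope, and whenever steplengths are capped below one. The derivatives may grow arbitrarily fast, and the level sets may contain singular points. Convex examples in three variables show that none of the three assumptions can be omitted. We also prove convergence for predetermined steplengths under the first two assumptions, and for an interior Armijo rule when the first is imposed at interior points only.

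**Key Words.** Feasible direction methods, partial linearization, Frank-Wolfe method, essentially smooth functions, exact line search.

## 1. Introduction

The aim of this paper is to prove convergence of partial linearization methods when the linearized objective is not differentiable on the whole feasible set. These methods, unified by Patriksson (Ref. 1), include the Frank-Wolfe and gradient projection methods. We consider

$$\text{(P)}\qquad \min_{x\in X}\ T(x)=c(x)+s(x).$$

Here $X\subset\mathbb R^n$ is compact and convex, $c:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex, and $s$ is continuously differentiable on an open set containing $X$. We write $\Omega=\operatorname{int}\operatorname{dom}c$ and assume throughout that $\Omega\cap\operatorname{int}X\ne\emptyset$. The optimal value $T^*$ is then finite and attained.

We call $T$ *pseudoconvex* if $T'(x;z-x)\ge0$ implies $T(z)\ge T(x)$ for $x,z\in X\cap\operatorname{dom}c$. A point at which $c$ has more than one subgradient is called a *kink*. Essentially smooth functions, such as $\sum_i x_i\log x_i$, have no kinks.

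The main theorem of Ref. 1 (Theorem 2.2 there) treats the case $c=0$. Its proof takes limits in the optimality conditions of the subproblems, which cannot be done where the gradient blows up. Later analyses have dealt with this difficulty in three ways:

- by assuming differentiability on the feasible set, or conditions of coercivity type (Refs. 2 and 3);
- by using objectives, such as self-concordant functions and barriers, whose level sets stay away from the singularities (Refs. 4–7);
- by shrinking the feasible set (Ref. 8).

The entropy is finite at its singular points, so descent alone does not keep the iterates away from them. The closest earlier results known to us are those of Wu and Wynn (Ref. 9) and Atwood (Ref. 10) in optimal design, which we discuss in Sections 3 and 4.

Our main result, Theorem 2.2, contains the theorem of Ref. 1. It covers pseudoconvex $T$ when $c$ has no kink in $X$ and is finite on $\operatorname{int}X$, under a condition on long steps. The main tool is Lemma 2.2, which shows that the search directions themselves prevent the iterates from settling on the singular set.

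## 2. The Partial Linearization Algorithm

We use the following facts from Rockafellar (Ref. 11).

- **(F1)** The set $\partial c(x)$ is nonempty and bounded exactly when $x\in\Omega$, and is a singleton exactly when $c$ is differentiable at $x$. The gradient is continuous on the set where it exists [Theorems 23.4, 25.1, 25.5]. Thus, if $x$ is not a kink, then either $x\in\Omega$ and $\nabla c(x)$ exists, or $x\notin\Omega$ and $\partial c(x)=\emptyset$.
- **(F2)** If $c(p)$ is finite and $\partial c(p)=\emptyset$, then $c'(p;z-p)=-\infty$ for all $z\in\Omega$ [Theorem 23.3].
- **(F3)** The graph of $\partial c$ is closed [Theorem 24.4].
- **(F4)** If $Z$ is convex, $x\in\operatorname{int}Z$, $z\in\operatorname{cl}Z$ and $0<\rho\le1$, then $\rho x+(1-\rho)z\in\operatorname{int}Z$ [Theorem 6.1].

In iteration $l$, we are given a point $x_l\in X$ at which $c$ is differentiable, and a differentiable convex function $f_l$. Linearizing $T-f_l$ at $x_l$ gives the subproblem

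$$\min_{x\in X}\ T_l(x)=T(x_l)+\nabla T(x_l)^{\mathrm T}(x-x_l)+E_l(x),\tag{1}$$

where $E_l(x)=f_l(x)-f_l(x_l)-\nabla f_l(x_l)^{\mathrm T}(x-x_l)$. We always assume that

$$0\le E_l(x)\le\|x-x_l\|\,\omega(\|x-x_l\|),\qquad x\in X,\tag{2}$$

where $\omega$ is finite, nondecreasing and independent of $l$, and $\omega(t)\to0$ as $t\downarrow0$.

Ref. 1 takes $f_l=f(\cdot,x_l)$, with $f(x,y)$ convex and continuously differentiable in $x$ and continuous in $y$. Then $\nabla_xf$ is jointly continuous [Ref. 11, Theorem 25.7], and (2) holds with $\omega$ equal to its modulus of continuity on $X\times X$.

Let $\bar x_l$ solve (1), and define

$$d_l=\bar x_l-x_l,\qquad \Delta_l=-\nabla T(x_l)^{\mathrm T}d_l,\qquad G(x)=\max_{z\in X}\nabla T(x)^{\mathrm T}(x-z).$$

The algorithm stops if $G(x_l)=0$. Otherwise, it sets $x_{l+1}=x_l+\alpha_ld_l$ for some steplength $\alpha_l>0$. If $\alpha_j\le1$ for $m\le j<l$, then induction gives

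$$x_l\in\rho x_m+(1-\rho)X,\qquad \rho=\prod_{j=m}^{l-1}(1-\alpha_j).\tag{3}$$

Let $D$ be the diameter of $X$, and put $\nu_l=\nabla c(x_l)/\|\nabla c(x_l)\|$ when $\nabla c(x_l)\ne0$. The function

$$\varphi(\gamma)=\sup_{0\le t\le1}t\,[\gamma-D\omega(tD)]$$

is nondecreasing, and is positive for $\gamma>0$.

**Theorem 2.1** If $G(x_l)=0$ and $T$ is pseudoconvex, then $x_l$ solves (P). If $G(x_l)>0$, then $d_l$ is a feasible descent direction, with

$$\Delta_l\ge\varphi(G(x_l))>0.\tag{4}$$

Moreover, there are constants $r,C>0$, independent of $l$, such that $\|\nabla c(x_l)\|\ge C$ implies

$$\Delta_l\ge r\|\nabla c(x_l)\|\qquad\text{and}\qquad\nu_l^{\mathrm T}(x_l-\bar x_l)\ge r.\tag{5}$$

**Proof** The first statement follows from the definition of pseudoconvexity. Let $v$ attain the maximum in $G(x_l)$. For $t\in[0,1]$, (2) gives

$$\Delta_l\ge T_l(x_l)-T_l(\bar x_l)\ge T_l(x_l)-T_l(x_l+t(v-x_l))\ge t\,[G(x_l)-D\omega(tD)],$$

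which proves (4).

Choose a closed ball in $\Omega\cap\operatorname{int}X$, with center $z_0$ and radius $2r$. For the feasible point $z=z_0-2r\nu_l$, convexity yields

$$\nabla c(x_l)^{\mathrm T}(x_l-z)\ge c(x_l)-c(z_0)+2r\|\nabla c(x_l)\|.$$

Put $L=\max_X\|\nabla s\|$ and $C_0=c(z_0)-\min_Xc+LD$. Then $G(x_l)\ge2r\|\nabla c(x_l)\|-C_0$. Taking $t=1$ above, we get

$$\Delta_l\ge2r\|\nabla c(x_l)\|-C_0-D\omega(D).$$

Also, $\nabla c(x_l)^{\mathrm T}(x_l-\bar x_l)\ge\Delta_l-LD$. Hence (5) holds for any $C>0$ with $rC\ge C_0+D\omega(D)+LD$. □

**Lemma 2.1** Suppose that $x_l\to p$ along a subsequence, and that $\partial c(p)=\emptyset$. Along this subsequence, $\|\nabla c(x_l)\|\to\infty$, and every accumulation point $\nu$ of $\{\nu_l\}$ satisfies

$$\nu^{\mathrm T}(z-p)\le0,\qquad z\in\operatorname{cl}\operatorname{dom}c.$$

**Proof** By (F3), a bounded subsequence of gradients would produce a subgradient at $p$. For $z\in\operatorname{dom}c$, we have $\nabla c(x_l)^{\mathrm T}(z-x_l)\le c(z)-\min_Xc$. Divide by $\|\nabla c(x_l)\|$ and take limits. The resulting inequality extends to the closure. □

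For the rest of this section, we assume the following.

- **(A1)** The function $c$ has no kink in $X$.
- **(A2)** The function $c$ is finite on $\operatorname{int}X$.

Let $U=X\cap\Omega$. By (A1) and (F1), the functions $T$, $\nabla T$ and $G$ are continuous on $U$, while $\partial c$ is empty on $X\setminus U$. By (A2), $X\subset\operatorname{cl}\operatorname{dom}c$, so (F4) gives

$$\rho x+(1-\rho)X\subset U,\qquad x\in U,\quad0<\rho\le1.\tag{6}$$

The next lemma does not require the objective values to decrease. Its proof attaches an auxiliary moment matrix to the iterates. The determinant recursion used for this matrix is borrowed from the theory of D-optimal design (Wynn, Ref. 12).

**Lemma 2.2** Assume (A1) and (A2). If the algorithm generates an infinite sequence in $U$ and $\limsup_l\alpha_l<1$, then the sequence has an accumulation point in $U$.

**Proof** After discarding finitely many terms, we may assume that $\alpha_l\le\theta<1$ for all $l$. Let $\rho_l=\prod_{j<l}(1-\alpha_j)$. If $\sum_l\alpha_l<\infty$, then $\rho_l$ has a positive limit, and all accumulation points lie in $U$ by (3) and (6).

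Suppose now that $\sum_l\alpha_l=\infty$, so that $\rho_l\to0$, and that no accumulation point lies in $U$. By compactness and Lemma 2.1, $\|\nabla c(x_l)\|\to\infty$. For large $l$, the affine function

$$\psi_l(z)=D^{-1}\max_{y\in X}\nu_l^{\mathrm T}(y-z)$$

takes values in $[0,1]$ on $X$. Apply Lemma 2.1 to convergent subsequences of $\{(x_l,\nu_l)\}$, and recall that $X\subset\operatorname{cl}\operatorname{dom}c$. Together with (5), this gives

$$\psi_l(x_l)\to0,\qquad\psi_l(\bar x_l)\ge r/D\quad\text{for large }l.\tag{7}$$

Let $J(z)=(1,z)\in\mathbb R^{n+1}$, and define

$$A_0=I+J(x_0)J(x_0)^{\mathrm T},\qquad A_{l+1}=(1-\alpha_l)A_l+\alpha_lJ(\bar x_l)J(\bar x_l)^{\mathrm T}.$$

These matrices are positive definite and form a bounded sequence. If an affine function $\psi(z)=b^{\mathrm T}J(z)$ takes values in $[0,1]$ on $X$, then $\psi^2\le\psi$ on $X$. Induction on $l$ therefore gives

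$$b^{\mathrm T}A_lb\le\rho_l\|b\|^2+\psi(x_l).\tag{8}$$

Write $\psi_l(z)=b_l^{\mathrm T}J(z)$. The vectors $b_l$ are bounded, so (7) and (8) imply $b_l^{\mathrm T}A_lb_l\to0$. By the Cauchy-Schwarz inequality,

$$q_l:=J(\bar x_l)^{\mathrm T}A_l^{-1}J(\bar x_l)\ge\frac{\psi_l(\bar x_l)^2}{b_l^{\mathrm T}A_lb_l}\to\infty.$$

The formula for the determinant of a rank-one update gives

$$\det A_{l+1}=(1-\alpha_l)^n\,[1+\alpha_l(q_l-1)]\,\det A_l.$$

There is a constant $Q$ such that $(1+\alpha)(1-\alpha)^{-n}\le1+Q\alpha$ on $[0,\theta]$. For all large $l$, we have $q_l-1\ge Q$, and hence

$$\det A_{l+1}\ge(1+\alpha_l)\det A_l.$$

Since $\sum_l\alpha_l=\infty$, the determinants tend to infinity. This contradicts the boundedness of $\{A_l\}$. □

We turn to exact line searches,

$$\alpha_l\in\arg\min_{0\le\alpha\le a_l}T(x_l+\alpha d_l),\qquad\text{where }x_l+a_ld_l\in X\text{ and }\inf_la_l>0.\tag{9}$$

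In particular, $a_l$ may be the maximal feasible steplength, as in Ref. 1. We need one more assumption.

**(A3)** At least one of the following conditions holds.

- (a) $\sup_la_l<1$.
- (b) $T:X\to(-\infty,+\infty]$ is continuous. Moreover, whenever $T$ is finite and constant on a segment $[p,q]\subset X$, every hyperplane supporting $\operatorname{dom}c$ at $p$ contains $q$.
- (c) $a_l=1$ for all $l$, and the points $\bar x_l$ belong to a finite set.

Condition (b) holds if $T$ is continuous and strictly convex on $X$. Condition (c) holds for the Frank-Wolfe method on a polytope, when vertex solutions are used. If $c=0$, then (A1), (A2) and (b) hold trivially, so the next theorem contains Theorem 2.2 of Ref. 1.

**Theorem 2.2** Let $T$ be pseudoconvex, let (A1)–(A3) hold, and let $x_0\in U$. With the exact line search (9), all iterates lie in $U$. Either the algorithm stops at a solution of (P), or $T(x_l)\to T^*$ and every accumulation point of $\{x_l\}$ solves (P).

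**Proof** Let $x_l\in U$ and $G(x_l)>0$. The minimum in (9) is attained by lower semicontinuity, and $T(x_{l+1})<T(x_l)$ by Theorem 2.1. If $x_{l+1}\notin U$, then (F2) shows that $T$ decreases from $x_{l+1}$ back towards $x_l$, contrary to (9). Thus all iterates lie in $U$.

Finite termination is covered by Theorem 2.1. Otherwise, $T(x_l)$ decreases strictly to a limit $T_\infty$. Suppose that $T_\infty>T^*$. We show that no accumulation point lies in $U$ and that $\limsup_l\alpha_l<1$, which contradicts Lemma 2.2.

Assume that $x_l\to p\in U$ along a subsequence. Then $T(p)=T_\infty$, so $G(p)>0$ by pseudoconvexity. By (4), $\Delta_l\ge\delta:=\varphi(G(p)/2)$ for large $l$ in the subsequence. Since $\nabla T$ is continuous at $p$, there is a fixed $t\in(0,\inf_la_l]$ with the following property. For large $l$ in the subsequence, the segment $[x_l,x_l+td_l]$ lies in $U$, and $\|\nabla T-\nabla T(x_l)\|\le\delta/(2D)$ on it. Consequently,

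$$T(x_{l+1})\le T(x_l+td_l)\le T(x_l)-t\delta/2$$

infinitely often, which is impossible. So no accumulation point lies in $U$.

Under (a), the inequality $\limsup_l\alpha_l<1$ is immediate.

Under (b), suppose that $\alpha_l\ge1/2$ infinitely often. Along a subsequence of these indices, $x_l\to p$, $x_{l+1}\to q$ and $\nu_l\to\nu$. Since $p\notin U$, Lemma 2.1 shows that $\nu$ is normal to $\operatorname{dom}c$ at $p$, and (5) gives

$$\nu^{\mathrm T}(p-q)\ge r/2.$$

On the segment $[x_l,x_{l+1}]\subset U$, we have $T\ge T(x_{l+1})$ by (9). We also have $T\le T(x_l)$ there. Indeed, a larger maximum would be attained at an inner point of the segment, where the derivative towards $x_l$ vanishes, and this contradicts pseudoconvexity. By continuity, $T\equiv T_\infty$ on $[p,q]$, which violates (b).

Under (c), suppose that $\alpha_l\to1$ along a subsequence. We may assume that $\bar x_l=v$ is constant along it. Then $x_{l+1}\to v$, and lower semicontinuity gives $T(v)\le T_\infty$. But (9) gives $T(v)\ge T(x_{l+1})>T_\infty$.

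Thus $\limsup_l\alpha_l<1$ in all three cases, and we conclude that $T_\infty=T^*$. By lower semicontinuity, every accumulation point is optimal. □

Lemma 2.2 also allows us to dispense with the line search. The objective values then need not decrease.

**Theorem 2.3** Let $T$ be pseudoconvex, let (A1) and (A2) hold, and let $x_0\in U$. The conclusions of Theorem 2.2 hold for any steplengths satisfying

$$0<\alpha_l<1,\qquad\alpha_l\to0,\qquad\sum_l\alpha_l=\infty.$$

**Proof** The iterates lie in $U$ by (6). Assume that the algorithm does not stop. By (F2), the compact set $X\setminus U$ contains no solution. Hence, for every sufficiently small $\eta>0$,

$$S=\{x\in X:T(x)\le T^*+2\eta\}$$

is a compact subset of $U$. It suffices to prove that $x_l\in S$ for all large $l$.

There is a $\delta>0$ such that

$$T(x_l)\ge T^*+\eta\quad\Longrightarrow\quad\Delta_l\ge\delta.\tag{10}$$

Otherwise, $\Delta_l\to0$ along a subsequence with $T(x_l)\ge T^*+\eta$. Along it, $G(x_l)\to0$ by (4), and $\nabla c(x_l)$ is bounded by (5). By Lemma 2.1, it has an accumulation point $p\in U$. Then $G(p)=0$ and $T(p)\ge T^*+\eta$, contrary to pseudoconvexity.

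Let $Y\subset U$ be compact. The gradient is uniformly continuous on a neighborhood of $Y$ relative to $X$, and $\alpha_l\to0$. Hence, for all large $l$ with $x_l\in Y$,

$$T(x_{l+1})\le T(x_l)-\alpha_l\Delta_l+\alpha_l\delta/2.\tag{11}$$

Take $Y=S$, and let $x_l\in S$ with $l$ large. If $T(x_l)\ge T^*+\eta$, then the value decreases by (10) and (11). Otherwise, it increases by at most $\alpha_l\delta/2\le\eta$. In both cases, $x_{l+1}\in S$.

It remains to show that $S$ is visited at arbitrarily large indices. By Lemma 2.2, some compact set $B\subset U$ contains $x_m$ for infinitely many $m$. Put

$$\tau=1+2(\max_BT-T^*)/\delta,\qquad Y=\{\rho x+(1-\rho)z:\ x\in B,\ z\in X,\ e^{-2\tau}\le\rho\le1\}.$$

By (6), $Y$ is a compact subset of $U$. Take a large $m$ with $x_m\in B$, and let $m'$ be the first index for which $\sum_{l=m}^{m'-1}\alpha_l\ge\tau$. Since $1-\alpha\ge e^{-2\alpha}$ on $[0,1/2]$, (3) gives $x_l\in Y$ for $m\le l<m'$. If none of these points belonged to $S$, then (10) and (11) would yield

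$$T(x_{m'})\le T(x_m)-\tau\delta/2<T^*,$$

which is impossible. □

## 3. Interpretations and Some Instances

Near a singular point, the normalized gradient is almost an outward normal of $X$, and (5) says that the subproblem solution lies well inside the corresponding halfspace. This does not by itself give convergence, since a step away from one part of the boundary may approach another. The determinant in Lemma 2.2 measures progress with respect to all parts of the boundary at once.

### 3.1. Some Instances

Condition (2) holds for the following choices.

| $f_l(x)$ | Algorithm |
|---|---|
| $0$ | Frank-Wolfe |
| $\frac{\gamma}{2}\lVert x-x_l\rVert^2$, $\gamma>0$ | gradient projection |
| $\frac12x^{\mathrm T}B_lx$, with $\{B_l\}$ bounded and positive semidefinite | constrained quasi-Newton |

For example, let $X\subset\mathbb R^n_+$, let $s$ be convex, and let $c(x)$ be $\sum_ix_i\log x_i$ or $-\sum_i\sqrt{x_i}$. Then (A1), (A2) and (A3)(b) hold. Theorems 2.2 and 2.3 therefore apply to all these methods, from every positive feasible starting point.

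For predetermined steplengths, Wu and Wynn (Ref. 9) proved a dichotomy for the vertex direction method of optimal design. They gave further conditions sufficient for convergence, which apply to most trace and determinant criteria. Odor et al. (Ref. 13) proved convergence of the Frank-Wolfe method with steplengths $2/(l+3)$ for a Poisson likelihood. For generalized self-concordant functions, Carderera et al. (Ref. 5) add a test that rejects ascent steps. Under (A1) and (A2), Theorem 2.3 requires neither a special form of the objective nor such a test. Unlike Ref. 5, however, it gives no explicit complexity bound.

An asymptotic rate does follow. Suppose that $T$ is convex, $\nabla T$ is locally Lipschitz on $U$, and $f_l=0$. Put $t_l=2/(l+3)$, and apply either Theorem 2.2, or Theorem 2.3 with $\alpha_l=t_l$. The iterates approach the solution set, which is a compact convex subset of $U$. For large $l$, the segments $[x_l,x_l+t_ld_l]$ thus lie in a set on which $\nabla T$ has a Lipschitz constant $K$. The errors $h_l=T(x_l)-T^*$ then satisfy

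$$h_{l+1}\le(1-t_l)h_l+KD^2t_l^2/2,$$

and the usual induction gives $h_l=O(1/l)$, with a constant depending on the sequence.

### 3.2. The Role of the Assumptions

The examples below cycle, in the spirit of those of Powell (Ref. 14) and Bolte et al. (Ref. 15).

**Theorem 3.1** For each of (A1), (A2) and (A3), there is an instance with $n=3$ and $T$ convex that satisfies all the other assumptions of Theorem 2.2 and has the following properties. The function $c$ has no kink in $\operatorname{int}X$, the exact line search generates an infinite sequence in $\Omega\cap\operatorname{int}X$, and no accumulation point is optimal.

**Proof** Primes denote quantities in the next iteration, and $t_+=\max\{t,0\}$.

*(i) Omitting (A1).* Use coordinates $(u,w,\mu)$, and let $X$ be the pyramid with vertices $(\pm1,\pm1,0)$ and $(0,0,1)$. Take $f_l=0$ and $a_l=1$, so that (A3)(c) holds. With the Huber-type function

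$$H(u,\mu)=\max_{|\xi|\le1}\left[\xi u+\tfrac12\mu_+^3(1-\xi^2)\right],$$

let $T=c=H(u,\mu)+H(w,\mu)-\mu$. This function is finite and convex on $\mathbb R^3$. For $\mu>0$, it is differentiable, with

$$\nabla T=\left(\xi,\ \zeta,\ -1+\tfrac32\mu^2(2-\xi^2-\zeta^2)\right),$$

where $\xi$ and $\zeta$ are the projections of $u/\mu^3$ and $w/\mu^3$ onto $[-1,1]$.

The problem is invariant under quarter turns about the $\mu$-axis. We claim that, up to such turns, each iterate has the form

$$\mu\,(R,-\kappa,1),\qquad2<R\le3,\quad0<\kappa<\mu^2,\quad0<\mu\le1/10.\tag{12}$$

Start with $R=3$, $\kappa=1/200$ and $\mu=1/10$.

At a point (12), we have $\xi=1$ and $\zeta<0$, and the third gradient component is at least $-1$. The unique subproblem solution is therefore $\bar x=(-1,1,0)$. Apart from $\bar x$, the search segment consists of the points

$$x(t)=\mu_t\,(R-t,\ t-\kappa,\ 1),\qquad1/\mu_t=1/\mu+t,\quad t\ge0.$$

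The function $R-t-\mu_t^2$ is strictly decreasing and has a zero $t_1\in(1,R)$. At $x(t_1)$, the gradient is $(1,1,-1)$, so

$$\nabla T^{\mathrm T}(\bar x-x(t_1))=-\mu_{t_1}(R-\kappa-1)<0.$$

At $x(R)$, we have $\xi=0$ and $\zeta=1$, so

$$\nabla T^{\mathrm T}(\bar x-x(R))=1-\mu_R(R-\kappa)+\mu_R\left(1-\tfrac32\mu_R^2\right)>0.$$

By convexity, the line search selects some $t\in(t_1,R)$. After a quarter turn, the new point is $\mu'(R',-\kappa',1)$, where

$$0<\kappa'=R-t<\mu'^2,\qquad R'=R-\kappa-\kappa',\qquad1/\mu'>1/\mu+1.$$

In iteration $l$, we thus have $\mu\le1/(10+l)$ and $R\ge3-2\sum_{j\ge10}j^{-2}>2$, which completes the induction. The iterates converge to the origin, where $T=0$. But $T(0,0,1/2)=-3/8$.

*(ii) Omitting (A3).* Let $\Sigma$ be the unit simplex in $\mathbb R^3$, with vertices $e_1,e_2,e_3$. We work in the three-dimensional space of pairs $(y,w)$ with $y_1+y_2+y_3=1$ and $w\in\mathbb R$. Take

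$$X=\Sigma\times[-1,1],\qquad s=w^2/2,\qquad f_l(x)=\|x-x_l\|^2,\qquad a_l=1.$$

Let $c=-P$ for $y\in\Sigma$, where $P=(y_1y_2y_3)^{2/5}$, and let $c=+\infty$ otherwise.

Consider a direction $d$ with $\sum_id_i=0$, and put $k_i=d_i/y_i$. The second derivative of $c$ in this direction is

$$\tfrac25P\left[\sum_ik_i^2-\tfrac25\Big(\sum_ik_i\Big)^2\right].$$

At most two of the $k_i$ are positive, and at most two are negative. Hence $(\sum_ik_i)^2\le2\sum_ik_i^2$, and $c$ is convex. At most two coordinates vanish at a boundary point of $\Sigma$. On a segment entering the interior, $c$ therefore decreases at least as fast as a multiple of $t^{4/5}$, so there is no subgradient at the boundary point. Thus (A1) and (A2) hold.

The subproblem solution $(\bar y,\bar w)$ is the projection of $x_l-\frac12\nabla T(x_l)$ onto $X$, so $\bar w=w/2$. Start at any point with

$$0<w<1,\qquad0<2y_3\le y_2\le2^{-30}w^{10}.\tag{13}$$

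The point $\bar y$ is the projection onto $\Sigma$ of the vector with components $z_i=y_i+P/(5y_i)$. Since $y_1y_2\ge y_3$, we have $P/y_3\ge y_3^{-1/5}\ge64$. It follows that

$$z_3-z_i\ge P/(10y_3)-1>1,\qquad i=1,2.$$

Hence $\bar y=e_3$, and the maximal feasible steplength is one.

Put $\sigma=1-\alpha$. On the search segment, the first two coordinates are $\sigma y_1$ and $\sigma y_2$, and the last is $w(1+\sigma)/2$. Therefore,

$$T\ge w^2/8+w^2\sigma/4-\sigma^{4/5}y_2^{2/5}.$$

The value at $\sigma=0$ is $w^2/8$, and the minimizer has $\sigma>0$ by (F2). It follows that

$$0<\sigma\le2^{10}y_2^2w^{-10}\le2^{-50}w^{10}.$$

Relabel the coordinates cyclically, so that $y_2'=\sigma y_1$ and $y_3'=\sigma y_2$. Then $w/2\le w'\le3w/4$, and (13) holds again. Thus $w\to0$, and the accumulation points are the three points $(e_i,0)$. At these points, $T=0>T^*$.

*(iii) Omitting (A2).* Keep the space, $s$ and $f_l$ of part (ii). Let $\delta=1/32$ and $X=\operatorname{conv}\{v_1,v_2,v_3\}\times[-1,1]$, where

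$$v_1=(1+\delta,-\delta,0),\qquad v_2=(0,1+\delta,-\delta),\qquad v_3=(-\delta,0,1+\delta).$$

This triangle contains $\Sigma$ in its interior, and its squared diameter is less than $3$. Take $a_l=63/64$, so that (A3)(a) holds.

For $y>0$, let $m(y)$ be the largest $t>0$ such that $y/t$ belongs to the convex set $\{z:\sum_i(2-z_i)_+^2\le1\}$. The function $m$ is concave and positively homogeneous, and

$$\tfrac12\min_iy_i\le m(y)\le\min_iy_i.$$

It extends continuously by zero to the boundary of the orthant. For $y>0$, implicit differentiation gives

$$\nabla m=\frac{b}{2\sum_ib_i-1},\qquad b_i=(2-y_i/m)_+,\qquad\|b\|=1.$$

Let $c=-\sqrt{m(y)}$ for $y\in\Sigma$, and $c=+\infty$ otherwise. Then $c$ is closed and convex, is differentiable on $\Omega$, and has infinite slope on the boundary of its domain. Thus (A1) holds.

Start at any point with

$$0<w<1,\qquad0<\tfrac32y_3\le y_2\le2^{-12}w^4.\tag{14}$$

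Then $b_1=0$. Either $b_2=0$ and $b_3=1$, or $b_3-b_2=(y_2-y_3)/m$. In both cases, $b_3-b_2\ge1/2$, so $b^{\mathrm T}(v_j-v_3)\le-1/2$ for $j=1,2$. Moreover, $\nabla\sqrt m=\lambda b$ with $\lambda\ge1/(4\sqrt m)\ge16$. Hence

$$(y+\lambda b/2-v_3)^{\mathrm T}(v_j-v_3)\le3-\lambda/4<0,\qquad j=1,2,$$

and the subproblem solution is $(v_3,w/2)$.

With $\sigma=1-\alpha$, the first two coordinates on the search segment are $\sigma(y_1+\delta)-\delta$ and $\sigma y_2$. Their ratio increases with $\sigma$. For $k\in\{3/2,2\}$, it equals $k$ at

$$\sigma_k=\frac{\delta}{y_1+\delta-ky_2}\in[\delta/2,\delta].$$

At $\sigma_2$, we have $m=\sigma_2y_2$ and $\nabla m=e_2$, so

$$\frac{dT}{d\sigma}\ge\frac{w^2}{4}-\frac12\sqrt{y_2/\sigma_2}\ge\frac{w^2}{4}-\frac{w^2}{16}>0.$$

At $\sigma_{3/2}$, we have $b=(5,12,0)/13$, $\nabla m=(5,12,0)/21$ and $m\le2^{-12}$. Since $y_1+\delta\ge1$,

$$\frac{dT}{d\sigma}\le\frac12-\frac{5}{42\sqrt m}<0.$$

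By convexity, the minimizer lies in $(\sigma_{3/2},\sigma_2)$, and the corresponding steplength is below $63/64$. After a cyclic relabeling, which preserves the problem,

$$y_3'=\sigma y_2,\qquad\tfrac32y_3'\le y_2'\le2\delta y_2=y_2/16,\qquad w/2\le w'\le3w/4.$$

So (14) holds again. As in part (ii), the accumulation points are $(e_i,0)$, where $T=0>T^*$. □

## 4. Nondifferentiable Programming

We now show that an Armijo rule avoids all three failures in Theorem 3.1. We allow arbitrary kinks of $c$ on the boundary of $X$, and we drop (A2). As in Section 4 of Ref. 1, we also admit a term that is not linearized:

$$\text{(NP)}\qquad\min_{x\in X}\ F(x)=g(x)+c(x)+s(x),$$

where $g$ is closed, proper, convex, and finite on $\operatorname{int}X$. A point $p\in X$ with $F(p)<\infty$ is *critical* if

$$(g+c)(z)-(g+c)(p)+\nabla s(p)^{\mathrm T}(z-p)\ge0,\qquad z\in X.$$

Critical points are optimal when $F$ is pseudoconvex.

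The point $\bar x_l$ now minimizes $g+T_l$ over $X$, and we put

$$\Delta_l=-\nabla T(x_l)^{\mathrm T}d_l+g(x_l)-g(\bar x_l),\qquad G(x)=\max_{z\in X}\left[\nabla T(x)^{\mathrm T}(x-z)+g(x)-g(z)\right].$$

Fix $\varepsilon\in(0,1)$ and $\beta>1$. The steplength $\alpha_l$ is the first number $\alpha$ among $\beta^{-1},\beta^{-2},\dots$ for which

$$x_l+\alpha d_l\in\Omega\qquad\text{and}\qquad F(x_l+\alpha d_l)-F(x_l)\le-\varepsilon\alpha\Delta_l.\tag{15}$$

This decrease test is that of Tseng and Yun (Ref. 16). They, and Salzo (Ref. 2), analyze it for continuously differentiable $T$ without a Lipschitz condition. Keeping the iterates in the interior by incomplete steps is also a known device; see Zhu et al. (Ref. 17) for subgradient methods. In optimal design, Atwood (Ref. 10) constructed monotonically convergent sequences for convex criteria that are twice continuously differentiable at nonsingular matrices but may have a singular optimum. The theorem below allows a nonconvex objective, any functions $f_l$ satisfying (2), and infinite slopes inside $X$.

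**Theorem 4.1** Assume that $c$ has no kink in $\operatorname{int}X$, and let $x_0\in\Omega\cap\operatorname{int}X$. The algorithm with the rule (15) is well defined. Either it stops at a critical point of (NP), or every accumulation point of $\{x_l\}$ is critical.

**Proof** The proof of (4) remains valid, by the convexity of $g$. So does the proof of the first inequality in (5), with a larger $C$, because $g$ is bounded below on $X$ and bounded above on the ball used there. Convexity of $c$ and $g$ also gives, for $z\in X$ and $\alpha\in[0,1]$,

$$G(x_l)\ge(g+c)(x_l)-(g+c)(z)+\nabla s(x_l)^{\mathrm T}(x_l-z),\tag{16}$$

$$F(x_l+\alpha d_l)-F(x_l)\le-\alpha\Delta_l+\left[T(x_l+\alpha d_l)-T(x_l)-\alpha\nabla T(x_l)^{\mathrm T}d_l\right].\tag{17}$$

If $G(x_l)=0$, then $x_l$ is critical by (16). Otherwise, the bracket in (17) is $o(\alpha)$, so the search is finite. By (F4), $x_{l+1}\in\Omega\cap\operatorname{int}X$, where $c$ is differentiable.

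Suppose that the sequence is infinite, and let $F_\infty=\lim_lF(x_l)$. Let $p$ be an accumulation point that is not critical. We have $F(p)\le F_\infty$. By (16), lower semicontinuity and (4), there are $R,\delta>0$ such that $\|x_l-p\|<R$ implies $\Delta_l\ge\delta$. For such $l$,

$$F(x_l)-F(x_{l+1})\ge\varepsilon\delta\alpha_l\ge(\varepsilon\delta/D)\|x_{l+1}-x_l\|.$$

Choose $m$ with $\|x_m-p\|<R/2$ and $F(x_m)-F_\infty<\varepsilon\delta R/(2D)$. By induction, all later iterates satisfy $\|x_l-p\|<R$. Hence $\sum_l\alpha_l<\infty$ and $x_l\to p$. Since $\alpha_l\le1/\beta$, the product $\prod_l(1-\alpha_l)$ is positive. By (3) and (F4), $p\in\operatorname{int}X$, so $p$ is not a kink.

Suppose first that $p\in\Omega$. Since $\alpha_l\to0$, for large $l$ the step $\beta\alpha_l$ was tried, gave a point in $\Omega$, and failed the decrease test. At $\alpha=\beta\alpha_l$, the bracket in (17) therefore exceeds $(1-\varepsilon)\delta\beta\alpha_l$. But it is $o(\alpha_l)$, by the mean value theorem and the continuity of $\nabla T$ at $p$. This is a contradiction.

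Suppose next that $p\notin\Omega$. Then $\partial c(p)=\emptyset$, and $\|\nabla c(x_l)\|\to\infty$ by Lemma 2.1. There are thus infinitely many $m$ such that

$$C\le\|\nabla c(x_m)\|=\min_{l\ge m}\|\nabla c(x_l)\|.$$

Along a subsequence of these indices, $\nu_m\to\nu$. By (5) and (15),

$$F(x_m)-F(p)\ge\varepsilon\sum_{l\ge m}\alpha_l\Delta_l\ge(\varepsilon r/D)\,\|\nabla c(x_m)\|\,\|x_m-p\|.$$

The function $g+s$ has a Lipschitz constant $K$ near the interior point $p$, and $\nu^{\mathrm T}(x_m-p)\le0$ by Lemma 2.1. For large $m$, the convexity of $c$ therefore gives

$$F(x_m)-F(p)\le\nabla c(x_m)^{\mathrm T}(x_m-p)+K\|x_m-p\|\le\big(\|\nabla c(x_m)\|\,\|\nu_m-\nu\|+K\big)\|x_m-p\|.$$

Since $x_m\ne p$, we obtain

$$\varepsilon r/D\le\|\nu_m-\nu\|+K/\|\nabla c(x_m)\|\to0,$$

which is again a contradiction. □

Interior kinks cannot be admitted, because they cause jamming of the kind described by Wolfe (Ref. 18). Let $F=c=|u|+\varepsilon w/4$ on $X=[-1,1]^2$, take $f_l=0$, and start at $(\varepsilon/8,0)$. While $u\ne0$, we have $\Delta_l\ge1$, and $w$ decreases by at most $\alpha_l$ in iteration $l$. By (15), $|u|$ then decreases by at least $\varepsilon\alpha_l/2$. Hence $\sum_l\alpha_l\le1/4$ and $w\ge-1/4$ throughout, whereas the solution is $(0,-1)$.

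## 5. Discussion

For pseudoconvex objectives satisfying (A1)–(A3), partial linearization methods with exact line searches remain convergent when the slope is infinite on the boundary of the feasible set. Such singularities also reveal a difference between the steplength rules. On each problem in Theorem 3.1, exact minimization along the search direction fails, while the rule (15) succeeds from the same starting point.

Our results concern objective values and accumulation points. Convergence of the whole sequence is false for this class of methods, even for smooth convex objectives (Ref. 15). Theorem 3.1 shows that no assumption among (A1)–(A3) can be deleted, but not that they are necessary for an individual problem.

Two questions remain open here. Condition (2) excludes Newton models with unbounded Hessians, and it would be useful to know how fast the curvature of $f_l$ may grow. It would also be useful to bound the number of iterations spent near the singular set, since this would make the asymptotic rate of Section 3.1 explicit.
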